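# State-Constrained Linear-Quadratic Control: Countably Many Junctions and Complexity Polynomial in the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time linear-quadratic problem with pointwise bounds on several linear functions of the state. The coefficients are rational functions of time, the control is unconstrained and has a positive definite weight, the initial state is strictly feasible, and the constrained outputs have a vector relative degree. The orders of the constraints are arbitrary, and nothing is assumed about the contact set. We prove that the junction times form a countable set and that the multipliers have no singular continuous part. For each fixed problem of this kind we construct an algorithm that finds an exactly feasible $\varepsilon$-optimal control in a number of bit operations polynomial in $\ln(1/\varepsilon)$. The polynomial depends on the problem. The result covers problems with infinitely many junctions.

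**Key Words.** Control problems, State constraints, Chattering, Complexity estimates.

**AMS Classification.** 49N10, 49N60, 90C20, 90C60.

## 1. Introduction

Faybusovich and Moore [9] carried the interior-point theory of Nesterov and Nemirovskii [16] over to Hilbert space. They showed that a linear-quadratic (LQ) control problem with $m$ integral quadratic constraints can be solved in a number of Newton steps proportional to $\ln(1/\varepsilon)$. Their estimate grows with $m$. It therefore says nothing about a bound imposed on the state at every instant, which is a continuum of constraints.

For such bounds the available results are weaker. Error estimates for discretizations give a power of the mesh size [7], [11], and hence a cost that is a power of $1/\varepsilon$. Shooting converges fast, but only locally, and it requires a known finite sequence of junctions [5]. Function-space methods such as [3], [13] use steps that are themselves infinite-dimensional. There is also a structural obstacle. Robbins [18] showed that an optimal trajectory can touch a constraint of order three infinitely often before it settles on the boundary. Moreover, the general maximum principle does not exclude multipliers with a singular continuous part; see the survey [12].

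In this paper we prove that a fixed state-constrained LQ problem can nevertheless be solved in time polynomial in $\ln(1/\varepsilon)$ (Theorem 4.1). The estimate counts all bit operations. We assume rational coefficient functions, an unconstrained control with positive definite weight, a strictly feasible initial state, and a vector relative degree. We do not assume strict complementarity, finitely many junctions, or any bound on the orders. We know of no earlier estimate of this type for state constraints of arbitrary order.

The proof rests on two facts about the solution, proved under the same assumptions. Its junction times form a countable set (Theorem 3.1). Up to an error $\varepsilon$, it consists of a polylogarithmic number of polynomial pieces (Theorem 3.2). The closest structural result known to us is that of Boarotto and Sigalotti [4], which concerns generic time-optimal problems without state constraints. Our algorithm alternates error reduction with thresholding, following the idea of Cohen, Dahmen, and DeVore [6] for linear equations.

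## 2. Multipliers and Local Equations

Let $\mathcal R$ be the ring of rational functions of $t$ with rational coefficients and no poles in $[0,1]$. Consider the following problem for $u\in L^2([0,1],\mathbb R^p)$:

$$J=\int_0^1\left(\tfrac12x^TQx+\tfrac12u^TRu+a^Tx\right)dt\to\min,\tag{1}$$

$$\dot x=Ax+Bu,\qquad x(0)=x_0,\tag{2}$$

$$\alpha_i\le y_i(t)\le\beta_i,\qquad y_i=c_ix,\quad t\in[0,1],\quad i=1,\dots,m.\tag{3}$$

The following assumptions hold throughout.

**(A1)** The entries of $A,B,Q,R,a$ and of the rows $c_i$ belong to $\mathcal R$. On $[0,1]$ the matrices $Q,R$ are symmetric, $Q\succeq0$, and $R\succ0$. The bounds $\alpha_i<\beta_i$ are rational or infinite.

**(A2)** The point $x_0$ belongs to a fixed compact set $X_0$ on which $\alpha_i<c_i(0)x_0<\beta_i$ for all $i$.

**(A3)** Set $c_{i,0}=c_i$ and $c_{i,k+1}=\dot c_{i,k}+c_{i,k}A$. There are integers $r_i\ge1$, the *orders*, such that $c_{i,k}B\equiv0$ for $k<r_i-1$. The rows $c_{i,r_i-1}(t)B(t)$ are linearly independent for every $t\in[0,1]$.

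For one output and constant coefficients, (A3) says only that the control affects the output.

The positive constants $C,c$ and those in $O(\cdot)$ depend only on the data in (A1) and on $X_0$. We write $\|\cdot\|_I$ for the norm of $L^2(I)$ and omit $I=[0,1]$. We also write $|I|$ for length, $F^-=\max(-F,0)$, and $\bar r=\max r_i$.

The ring $\mathcal R$ is a principal ideal domain whose units are the elements without zeros in $[0,1]$. By the Smith form, the rows in (A3) can be completed to a matrix invertible over $\mathcal R$. Hence there is a change of control

$$u=Sx+S_0U,\qquad y_i^{(r_i)}=U_i\quad(i\le m),\tag{4}$$

with $S,S_0,S_0^{-1}$ over $\mathcal R$. The map $U\mapsto u$ is an affine homeomorphism of $L^2$. Thus $J(U)$ is quadratic, and its Hessian lies between two positive multiples of the identity.

The output $y_i$ is the $r_i$-fold integral of $U_i$ plus a polynomial $y_i^0$ of degree less than $r_i$, determined by $x_0$. The feasible set is therefore a product

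$$\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m\times(L^2)^{p-m}.$$

Let $\chi$ be a smooth cutoff with short support that equals one near $0$. The function $y_i^0(0)+\chi\,(y_i^0-y_i^0(0))$ satisfies (3) with a margin uniform on $X_0$. Consequently there is a unique solution $U^*$, and $\|U^*\|\le C$. We replace infinite bounds by finite rational bounds that the solution never attains.

Let $\psi$ solve $-\dot\psi=(A+BS)^T\psi+Qx+a+S^TRu$ with $\psi(1)=0$. Then $\nabla J=S_0^T(Ru+B^T\psi)$. With $\zeta=(x,\psi,1)$ this takes the form

$$\nabla J(U)=M_0U+N_0\zeta,\qquad\dot\zeta=\mathcal A_0\zeta+\mathcal B_0U,\tag{5}$$

where all matrices are over $\mathcal R$ and $M_0=S_0^TRS_0\succ0$.

**Proposition 2.1.** *Let $r=r_i$, and let $w\in\mathcal K_i$ have output $y$. Suppose that $g\in L^2$ satisfies $\langle g,v-w\rangle\ge0$ for all $v\in\mathcal K_i$. Then*

$$g(t)=\int_{[t,1]}\frac{(s-t)^{r-1}}{(r-1)!}\,d\mu(s)\tag{6}$$

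*for a signed measure $\mu$ of total variation at most $C\|g\|(1+\|w\|)$. Its positive part is carried by $\{y=\alpha_i\}$ and its negative part by $\{y=\beta_i\}$.*

**Proof.** Regard (3) as a constraint in $C[0,1]$. The strictly feasible output $\hat y$ constructed above is a Slater point. The multiplier theorem [14, §8.3] gives $\mu$ with the stated supports and with $\langle g,\varphi^{(r)}\rangle=\int\varphi\,d\mu$ for every $r$-fold integral $\varphi$ of an $L^2$ function. This is (6). Taking $\varphi=\hat y-y$ bounds the total variation. $\square$

Apply this to $g=\nabla J(U^*)$ and denote the multipliers by $\mu_i$. Then $|g_i^{(k)}|\le C$ for $k<r_i$, and $g_j=0$ for $j>m$. By (5), $|U^*|\le C$.

A *chart* is an open interval $\Omega\subset(0,1)$ together with a set $E\subset\{1,\dots,m\}$ with the following property. On $\Omega$ the optimal output $y_i$ attains neither bound if $i\notin E$, and at most one bound if $i\in E$.

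In a chart we replace $y_i$ by $y_i-\alpha_i$ or by $\beta_i-y_i$, and change the signs of $g_i,\mu_i$ accordingly. Then for $i\in E$ we have $y_i\ge0$ and $\mu_i\ge0$, and $\mu_i$ is carried by the zeros of $y_i$. Put $w=(y_i^{(r_i)})_{i\in E}$.

**Proposition 2.2.** *There is an integer $\nu\ge1$ for which the following holds in every chart. With matrices over $\mathcal R$ taken from a finite list,*

$$U^*=Gw+H\zeta,\qquad\dot\zeta=\mathcal A\zeta+\mathcal Bw,\qquad|\zeta|\le C.\tag{7}$$

*For $i\in E$ there are continuous functions $F_i=F_{i,0},F_{i,1},\dots,F_{i,\nu}$ and functions $\pi_{i,0},\dots,\pi_{i,r_i-1}$ of bounded variation such that*

$$dF_{i,k}=(F_{i,k+1}+O(|w|))\,dt\quad(k<\nu),\qquad|F_{i,\nu}|\le C\max_{k<\nu}|F_{i,k}|,\tag{8}$$

$$\pi_{i,0}=(-1)^{r_i}(Mw)_i,\qquad d\pi_{i,k}=(\pi_{i,k+1}+O(|w|))\,dt\quad(k<r_i-1),\tag{9}$$

$$d\pi_{i,r_i-1}=d\mu_i-(F_i+O(|w|))\,dt.\tag{10}$$

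*Here $M(t)$ is bounded and uniformly positive definite.*

**Proof.** On $\Omega$, each $g_j$ with $j\notin E$ is zero or a polynomial of degree less than $r_j$. Append these polynomials and their derivatives to $\zeta$. Solve the corresponding rows of (5) for the components $U_j$, $j\notin E$. This gives (7) and $(g_i)_{i\in E}=Mw+N\zeta$, where $M$ is, up to the sign changes, a Schur complement of $M_0$.

Let $N_{i,0}$ be the $i$th row of $N$, and let $N_{i,k+1}=\dot N_{i,k}+N_{i,k}\mathcal A$. Set

$$F_{i,k}=(-1)^{r_i}N_{i,r_i+k}\zeta,\qquad\pi_{i,k}=(-1)^{r_i}\big(g_i^{(k)}-N_{i,k}\zeta\big).$$

The differential relations follow from (6) and (7). Since $\mathcal R$ is Noetherian, for all large $\nu$ the row $N_{i,r_i+\nu}$ is an $\mathcal R$-linear combination of $N_{i,r_i},\dots,N_{i,r_i+\nu-1}$. This gives the inequality in (8). $\square$

**Remark.** On an arc where all constraints in $E$ are active, $F_i$ is the density of $\mu_i$. Thus $F_i^-$ measures a force that pulls the trajectory off the boundary.

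## 3. Structure of Optimal Trajectories

We work in a chart with $|\Omega|\le\eta$. The small constant $\eta\le1/40$ is fixed in the next two proofs. For a constant $C_0$, call a compact interval $I\subset\Omega$ *forced* if

$$0<\|w\|_I\le C_0|I|^{r_i+1/2}\sup_IF_i^-\tag{11}$$

for some $i\in E$. Choose one such $i$ and call it the *color* of $I$.

The first lemma is an inequality of Caccioppoli type.

**Lemma 3.1.** *There are $C_0$ and $\theta\in(0,1)$ such that the following holds for all sufficiently small $\eta$.*

*(a) Let $I$ be the union of at least three adjacent intervals, each containing $\bar r$ distinct zeros of every $y_i$, $i\in E$. Let $I^-$ be obtained by removing the first and the last of them. Then $I$ is forced or $\|w\|_{I^-}\le\theta\|w\|_I$.*

*(b) Suppose that $y_i^{(k)}$ vanishes at both ends of $I$ for all $i\in E$ and $k<r_i$. Then $I$ is forced or $w=0$ on $I$.*

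**Proof.** For $\varphi\in H^{r_i}$ with compact support in $\Omega$, integration by parts in (9), (10) gives

$$\int\varphi\,d\mu_i=\int(Mw)_i\varphi^{(r_i)}+\int F_i\varphi+\sum_{k<r_i}\int\varphi^{(k)}O(|w|).\tag{12}$$

In case (a), Rolle's theorem shows that on each constituent interval $\Delta$

$$\sup_\Delta|y_i^{(k)}|\le|\Delta|^{r_i-k-1/2}\|w\|_\Delta\qquad(k<r_i).$$

Take $\varphi_i=\chi y_i$, where $0\le\chi\le1$ is supported in $I$, equals one on $I^-$, and satisfies $|\chi^{(k)}|\le C|\Delta|^{-k}$ on each end interval $\Delta$. On the end intervals, $\|\varphi_i^{(r_i)}\|_\Delta\le C\|w\|_\Delta$. Also $\|\varphi_i^{(k)}\|_I\le C|I|\|w\|_I$ for $k<r_i$.

The left side of (12) vanishes. Summing over $i$ and using $\varphi_i\ge0$, we get

$$c\|w\|_{I^-}^2\le C\|w\|_{I\setminus I^-}^2+C\eta\|w\|_I^2+\|w\|_I\sum_{i\in E}|I|^{r_i+1/2}\sup_IF_i^-.$$

If $\|w\|_{I^-}>\theta\|w\|_I$, with $\theta$ close to one and $\eta$ small, this implies (11).

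In case (b) take $\varphi_i=y_i1_I$. The same inequality then holds with $I^-=I$. $\square$

A *tree of height one* is a forced interval. A *tree of height $n+1$* consists of a forced interval $I$, its root, and two trees of height $n$ whose roots $I',I''\subset I$ satisfy

$$|I'|,|I''|\le\eta|I|,\qquad\operatorname{dist}(I',I'')\ge|I|/2.\tag{13}$$

Both theorems of this section follow from the next statement.

**Proposition 3.1.** *If $\eta$ is sufficiently small, there is no tree of height $m(\nu+\bar r)$.*

**Proof.** Suppose there is one. The constants below do not depend on $\eta$.

*Step 1: a single color.* We use a standard coloring argument (compare [1]). Given positive integers $n_i$, a tree of height $1+\sum_i(n_i-1)$ contains, for some $i$, a tree of height $n_i$ all of whose nodes have color $i$.

To see this, let the root have color $i$. If $n_i=1$ we are done. Otherwise apply induction to both branches with $n_i$ lowered by one. Either a branch yields the required tree in another color, or both yield trees of color $i$, which we attach to the root. Condition (13) survives the replacement of a child by a descendant.

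We may thus assume that the tree has a single color $i$ and height $\nu+\bar r$. We drop the index $i$. By (11), every node satisfies

$$\int_I|w|\le C_0|I|^{r+1}\sup_IF^-,\qquad\sup_IF^->0.\tag{14}$$

*Step 2: a node on which $F$ is negative and nearly constant.* Put $\Lambda_k(I)=\max_{j\le k}\sup_I|F_j|>0$. Say that $I$ has *type $k$* if $\inf_I|F_k|\ge\Lambda_k(I)/2$. If $F_0,\dots,F_k$ all oscillate on $I$ by at most $\Lambda_k(I)/2$, then $I$ has a type not exceeding $k$: take the index that attains $\Lambda_k(I)$.

By (8) and (14), the functions $F_0,\dots,F_{\nu-1}$ oscillate on the root by at most $C\eta\Lambda_{\nu-1}$. So the root has a type less than $\nu$.

Let a node $I$ have type $k\ge1$, and put $\Lambda=\Lambda_k(I)$. The function $F_k$ has constant sign on $I$. For $t'\in I'$ and $t''\in I''$, relations (8), (13), (14) give

$$|F_{k-1}(t'')-F_{k-1}(t')|\ge|I|\Lambda/4-C|I|^2\Lambda\ge|I|\Lambda/5.$$

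Hence one child has $\Lambda_{k-1}\ge|I|\Lambda/10$. On that child, by (8) and (14), each $F_j$ with $j<k$ oscillates by at most $2\eta|I|\Lambda\le|I|\Lambda/20$. So the child has a type less than $k$.

After at most $\nu-1$ descents we reach a node $I_0$ of type zero. By (14), $-2\kappa\le F\le-\kappa$ on $I_0$ for some $\kappa>0$. For $I_0$ and all its descendants,

$$\int_I|w|\le C\kappa|I|^{r+1}.\tag{15}$$

*Step 3: the sign of the multiplier.* For $j=1,\dots,r$ we find a child $I_j$ of $I_{j-1}$ on which $\pi_{r-j}$ has constant sign and

$$|\pi_{r-j}|\ge\kappa|I_{j-1}|^j/8.\tag{16}$$

Consider the increments of $\pi_{r-j}$ from an arbitrary point of the left child of $I_{j-1}$ to an arbitrary point of the right child. They all have the same sign, and their modulus is at least

$$\kappa|I_{j-1}|^j/2-C\kappa|I_{j-1}|^{r+1}\ge\kappa|I_{j-1}|^j/4.$$

For $j=1$ this follows from (10), (15), $\mu\ge0$, and $F\le-\kappa$. For $j>1$ it follows from (9), (15), and the preceding case of (16), which gives $|\pi_{r-j+1}|\ge\kappa|I_{j-1}|^{j-1}$ on $I_{j-1}$. The values of $\pi_{r-j}$ on the two children are thus separated by a gap of length $\kappa|I_{j-1}|^j/4$. Hence one child satisfies (16).

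In particular, $|\pi_0|\ge\kappa|I_r|^r/(8\eta)$ on $I_r$. But $|\pi_0|\le C|w|$ by (9). This contradicts (15) for small $\eta$. $\square$

A *junction time* is a point of $(0,1)$ that has no neighborhood on which the set of active bounds is constant. The junction times form a closed subset of $(0,1)$.

**Theorem 3.1.** *Under (A1)–(A3), the set of junction times is at most countable. The optimal control is analytic on each complementary interval, and the multipliers $\mu_i$ have no singular continuous part.*

**Proof.** If the set is uncountable, it contains a nonempty compact perfect set $P$. Choose a short open interval $\Omega$ meeting $P$. Whenever a bound is inactive at some point of $P\cap\Omega$, shrink $\Omega$ around that point so that the bound is inactive throughout. After finitely many steps we have a chart in which every $y_i$, $i\in E$, vanishes on $P\cap\Omega$. Since $P$ is perfect, Rolle's theorem shows that $y_i^{(k)}$ also vanishes there for $k<r_i$.

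All but countably many points of $P$ are two-sided accumulation points of $P$. Hence every open subinterval of $\Omega$ meeting $P$ contains an interval $I=[t_1,t_2]$ whose ends are such points.

We cannot have $w=0$ on $I$. Otherwise the active set would be constant on $I$, whereas the interior of $I$ meets $P$. By Lemma 3.1(b), $I$ is forced. Both $(t_1,t_1+\eta|I|)$ and $(t_2-\eta|I|,t_2)$ meet $P$, so the construction can be repeated inside each. This produces trees of every height, contrary to Proposition 3.1.

On a complementary interval let $E$ be the active set. Then $w=0$. By (7), $U^*$ and $\zeta$ are analytic there, and by (5), (6) each $\mu_i$ has an analytic density. The rest of $\mu_i$ is carried by a countable set. $\square$

**Theorem 3.2.** *Under (A1)–(A3) there are constants $C,q$ with the following property. For every $x_0\in X_0$ and every integer $L\ge1$ there is a piecewise polynomial $V$ with $\|V-U^*\|\le2^{-L}$. It has at most $CL^q$ pieces, each of degree at most $CL$, on dyadic intervals of length at least $2^{-CL}$.*

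**Proof.** Fix an integer $\ell\ge1$. Call an open interval *bad* if on it the $L^2$ distance from $U^*$ to the polynomials of degree at most $C_1\ell$ exceeds $2^{-\ell}$. For a suitable $C_1$, every bad interval $\Delta$ in any chart satisfies

$$\|w\|_\Delta\ge c2^{-\ell},\qquad|\Delta|\ge c4^{-\ell}.\tag{17}$$

The second inequality holds for all bad intervals because $U^*$ is bounded. For the first, (7) shows that on $\Delta$ the function $U^*$ is within $C\|w\|_\Delta$ of $H\zeta^0$, where $\dot\zeta^0=\mathcal A\zeta^0$ and $|\zeta^0|\le C$. The function $H\zeta^0$ is holomorphic and bounded in a fixed complex neighborhood of $[0,1]$. By Bernstein's theorem it is within $2^{-\ell-1}$ of a polynomial of degree $O(\ell)$.

We claim that a chart with $|\Omega|\le\eta$ contains at most $C\ell^{O(1)}$ disjoint bad intervals. We use induction on $|E|$. For $E=\emptyset$ there are none, by (17).

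Let $b$ be the bound for smaller sets $E$. An interval containing more than $\bar r(b+1)$ disjoint bad intervals contains $\bar r$ zeros of every $y_i$, $i\in E$. Otherwise the zeros of some $y_i$ would cut it into at most $\bar r$ charts with index set $E\setminus\{i\}$.

Given a family of disjoint bad intervals in $\Omega$, discard the first and the last. Group the others, apart from a remainder, into adjacent compact *blocks* containing $\bar r(b+1)+1$ of them each. Every block has the required zeros and satisfies (17). It remains to bound the number of blocks.

Choose $k_0=O(\ell)$ so that $\theta^{k_0}\|w\|_\Omega<c2^{-\ell}$. Any run of at least $3k_0$ consecutive blocks can be made forced by removing at most $k_0$ blocks from each end. If not, $k_0$ applications of Lemma 3.1(a) would contradict (17).

Let $k_1=C_2\ell\ge k_0$, where $C_2$ is a large integer. We show by induction that every run of $(3k_1)^n$ blocks contains a tree of height $n$. The case $n=1$ has just been proved.

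Split a run of $(3k_1)^{n+1}$ blocks into $k_1$ groups of $3(3k_1)^n$ blocks. The lengths of the groups lie in $O(\ell)$ ranges of the form $[\lambda,2\lambda)$. For large $C_2$, some range contains at least $2/\eta+2$ of them. The first and the last of these groups are separated by a gap of length at least $2\lambda/\eta$.

Trim the convex hull of these two groups to a forced interval $I$. It still contains the middle $(3k_1)^n$ blocks of each group, and these contain trees of height $n$. Their roots satisfy (13). This completes the induction on $n$.

By Proposition 3.1 there are fewer than $(3k_1)^{m(\nu+\bar r)}$ blocks, which proves the claim.

The outputs are uniformly Lipschitz. So $O(1)$ points cut $[0,1]$ into charts of length at most $\eta$, and the claim extends to $[0,1]$.

Now bisect bad dyadic intervals until none remains. By (17) this stops at depth $O(\ell)$. By the claim it produces $n\le C\ell^{O(1)}$ pieces. The best polynomials on these pieces have total error at most $n^{1/2}2^{-\ell}$. Take $\ell$ to be a large multiple of $L$. $\square$

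## 4. Complexity Estimates

Theorem 3.2 does not say where the pieces are. We shall find them by a projected gradient method. The main point is that any approximation to a projection determines a mesh on which a better approximation exists. Call a polynomial $f$ *steady* if $|f'|\le|f|/8$ on $[-2,2]$.

**Lemma 4.1.** *For $r\ge1$ and $\gamma>0$ there are $K,d_0$ with the following property. Let $y\in H^r(-2,2)$ be nonnegative, let $w=y^{(r)}$, and let $\tilde w,f$ be steady polynomials. Put $e=w-\tilde w$ and $\delta=\|e\|_{(-2,2)}$. Suppose that*

$$\mu=f\,dt+(-1)^re^{(r)}\tag{18}$$

*is a nonnegative measure on $(-2,2)$ carried by the zeros of $y$. Then there is a polynomial $P$ of degree at most $r+\max(\deg\tilde w,d_0)$ such that*

$$P\ge0\ \text{ on }[-1,1],\qquad\|P-y\|_{H^r(-1,1)}\le\gamma\delta,\qquad\int_{[-1,1]}P\,d\mu\le\gamma^2\delta^2.\tag{19}$$

*If $\max_{[-2,2]}|f|>K\delta$, then $y$ has a zero in $[-1,1]$ and one can take $P=0$.*

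**Proof.** A nonzero steady polynomial has constant sign on $[-2,2]$ and varies there by a factor less than two. Fix a smooth $\chi\ge0$ with compact support in $(-2,2)$ that equals one on $[-1,1]$.

Suppose first that $\max|f|>K\delta$. Fix a small $\sigma>0$, and test (18) with a nonnegative bump supported in an interval of length $\sigma$. If $K$ is large in terms of $\sigma$, the term with $f$ dominates. Hence $f>0$, and $y$ has a zero in every open interval of length $\sigma$.

By Rolle's theorem, each $y^{(k)}$ with $k<r$ has a zero in every interval of length $r\sigma$. In particular, $w$ has integral zero over some interval of length at least two. Since $\tilde w$ is steady, it follows that

$$\max(|\tilde w|+|\tilde w'|)\le C\delta,\qquad\|w\|_{(-2,2)}\le C\delta,\qquad\max|y^{(k)}|\le C\sigma^{1/2}\delta\quad(k<r).$$

Now test (18) with $\varphi=\chi y$:

$$0=\int\varphi\,d\mu\ge\int w\varphi^{(r)}+\int\tilde w'\varphi^{(r-1)}\ge\int\chi w^2-C\sigma^{1/2}\delta^2.$$

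For small $\sigma$ this gives (19) with $P=0$. The constant $K$ is now fixed.

Suppose next that $\max|f|\le K\delta$. If $\delta=0$, take $P=y$. Otherwise, testing with $\chi$ gives $\mu([-1,1])\le C_K\delta$. By (18), $e/\delta$ lies in a fixed bounded subset of $BV(-1,1)$, which is precompact in $L^2(-1,1)$.

So for any $\gamma_1>0$ there is a polynomial $e_1$ of degree at most $d_0(K,\gamma_1)$ with $\|e-e_1\|_{(-1,1)}\le\gamma_1\delta$. Integrate $\tilde w+e_1$ $r$ times, matching the derivatives of $y$ at $0$, and add a constant $C\gamma_1\delta$. The resulting polynomial $P$ satisfies $0\le P-y\le2C\gamma_1\delta$ on $[-1,1]$. Since $\int P\,d\mu=\int(P-y)\,d\mu$, we obtain (19) for small $\gamma_1$. $\square$

Let $\Pi_i$ and $\Pi$ be the $L^2$ projections onto $\mathcal K_i$ and $\mathcal K$. From now on $x_0$ is rational. The piecewise polynomials handled by the algorithms have dyadic breakpoints and rational coefficients, all listed explicitly.

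**Proposition 4.1.** *Fix $\gamma,\Gamma>0$. Given $x_0$, $L$, and scalar piecewise polynomials $h,\tilde w$ of norm at most $\Gamma$, one can compute a piecewise polynomial $\hat w\in\mathcal K_i$ with*

$$\|\hat w-\Pi_ih\|\le\gamma\|\tilde w-\Pi_ih\|+2^{-L}.\tag{20}$$

*The time is polynomial in $L$ and the input length. The degree of $\hat w$ exceeds that of $\tilde w$ by at most a constant.*

**Proof.** We drop the index $i$ and allow constants to depend on $\Gamma$. Let $w=\Pi_ih$, let $y$ be its output, and put $e=w-\tilde w$. Proposition 2.1 with $g=w-h$ gives a measure $\mu$ of variation at most $C$. It also gives $\|w\|_\infty\le W:=\|h\|_\infty+C$, where we may assume $W\ge1$. Between breakpoints, (18) holds with the known polynomial $f=(-1)^r(\tilde w-h)^{(r)}$.

For $v\in\mathcal K_i$ with output $y_v$, we have the identity underlying Falk's estimate [8]:

$$\tfrac12\|v-h\|^2-\tfrac12\|w-h\|^2=\tfrac12\|v-w\|^2+\int(y_v-y)\,d\mu.\tag{21}$$

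Both terms on the right are nonnegative. We construct a finite-dimensional subset of $\mathcal K_i$ that contains a point where (21) is small.

*Step 1: the mesh.* Let $d$ bound the degrees of $h,\tilde w$, and put $\Lambda=20(d+1)$. Let $s<s_0$ be powers of $1/2$. Here $s_0$ is a small constant, and $s$ is chosen below.

Let $Z$ consist of $0$, $1$, all breakpoints, and approximations within $s$ to the real parts of all complex roots of the nonzero pieces of $f$ and $\tilde w$. Such approximations are computable in polynomial time [17].

Start from cells of length $s_0$. Bisect a cell $\Delta$ as long as $|\Delta|>s$ and $\operatorname{dist}(\Delta,Z)<\Lambda|\Delta|$. This creates $O(\Lambda|Z|)$ cells on each level. The final cell containing a point $t$ has length between $\omega(t)/3$ and $\omega(t)$, where

$$\omega(t)=\max\{s,\min\{s_0,\operatorname{dist}(t,Z)/\Lambda\}\}.$$

Let $t_0=0<t_1<\dots$ be the nodes. Let $I_j$ be the union of the cells adjacent to $t_j$, and let $I_j^*$ be the concentric interval of twice the length. Since $\omega$ is $1/20$-Lipschitz, neighboring cells differ in length by a factor at most two, and the $I_j^*$ have bounded overlap.

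Take a nonnegative $C^r$ partition of unity $\chi_j$, piecewise polynomial of degree $2r+1$, with $\chi_j$ supported in $I_j$ and $|\chi_j^{(k)}|\le C|I_j|^{-k}$. Its derivatives of orders $1,\dots,r$ vanish at the nodes. As in the partition of unity method [15], consider

$$y_v=\sum_j\chi_jP_j,\qquad P_0=y^0,\qquad\alpha\le P_j\le\beta\ \text{ on }I_j,\tag{22}$$

where $\deg P_j\le r+\max(\deg\tilde w,d_0)$. For small $s$, the polynomial $P_0$ satisfies its bounds by (A2). Every function (22) gives $v=y_v^{(r)}\in\mathcal K_i$.

*Step 2: a good point.* The function $y$ is Hölder continuous with constant $C$. For small $s_0$ it therefore stays, on each $I_j^*\cap[0,1]$, at distance at least $(\beta-\alpha)/3$ from one of the bounds. By symmetry let that bound be $\beta$.

Suppose that $I_j$ contains a cell $\Delta$ longer than $s$. Then $I_j^*$ is at distance at least $(\Lambda-5)|\Delta|$ from the endpoints, breakpoints, and roots. Map $I_j^*$ onto $[-2,2]$, and divide $y-\alpha$ by $(|I_j|/2)^r$. The logarithmic derivatives of the rescaled $f$ and $\tilde w$ are at most $3d/(2(\Lambda-5))\le1/8$ in modulus, so these polynomials are steady.

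Lemma 4.1, with a parameter $\gamma_0$, now gives $P_j\ge\alpha$ on $I_j$ with

$$\sum_{k\le r}|I_j|^{2(k-r)}\|(P_j-y)^{(k)}\|_{I_j}^2+\int\chi_j(P_j-y)\,d\mu\le C\gamma_0^2\|e\|_{I_j^*}^2.\tag{23}$$

For small $s_0$, this also gives $P_j\le\beta$ on $I_j$.

There remain $O(\Lambda|Z|)$ intervals $I_j$, all of length at most $2s$. On these take the Taylor polynomial of $y$ of degree $r-1$ at $t_j$. For $j\ne0$ add $Ws^r$, which makes it feasible when $s$ is small. The left side of (23) is then $O(W^2s)$.

Summing, we obtain a function (22) for which (21) is at most

$$C\gamma_0^2\|e\|^2+C\Lambda|Z|W^2s,$$

with $C$ independent of $\gamma_0$. Choose $\gamma_0$ and $s$ so that this is at most $\gamma^2\|e\|^2/2+4^{-L}/4$. Then $\ln(1/s)$, and hence the number of cells, is polynomially bounded.

*Step 3: the computation.* Minimize $\frac12\|v-h\|^2$ over (22) to accuracy $4^{-L}/4$. The objective is a convex quadratic with rational coefficients.

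Write each $P_j$ in the rescaled variable of $I_j$. The feasible set is then a convex body of polynomial dimension with the interior point $P_j\equiv(\alpha+\beta)/2$, $j\ne0$. Its inner and outer radii about this point have polynomial bit length, and membership is decided by Sturm sequences.

For such a body, the ellipsoid method finds a point that is feasible and optimal up to any prescribed tolerance, in time polynomial in these data and in the number of digits of the tolerance [10, Theorem 4.3.13]. A slight move toward the interior point restores exact feasibility. Now (21) gives (20). $\square$

Proposition 4.1 increases the number of pieces, so we need a way to reduce it. Fix a degree $d$ and a depth $D$. For a dyadic interval $\Delta$ with $|\Delta|>2^{-D}$, consider the functions supported in $\Delta$ that are polynomials of degree at most $d$ on each half and are orthogonal to all such polynomials on $\Delta$. These spaces, together with the polynomials of degree at most $d$ on $[0,1]$, are mutually orthogonal [2]. Call the projections of a function onto them its *components*.

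Let $T_{n'}W$ be the sum of the $n'$ components of $W$ of largest norm. The next lemma is a familiar bound for hard thresholding (compare [19]).

**Lemma 4.2.** *If $V$ is a sum of at most $n$ components and $n'\ge n(1+\gamma^{-2})$, then*

$$\|T_{n'}W-V\|\le(1+\gamma)\|W-V\|.$$

**Proof.** Add to $T_{n'}W$ the discarded components of $W$ at the indices used by $V$. The result is within $\|W-V\|$ of $V$.

We have added at most $n$ components. If any was added, then at least $n'-n$ retained components have indices not used by $V$. These are components of $W-V$, and each is at least as large as any added one. Hence the added part has squared norm at most $\frac n{n'-n}\|W-V\|^2$. $\square$

**Theorem 4.1.** *Fix the data of (1)–(3) and the set $X_0$, subject to (A1)–(A3). There is a deterministic algorithm that, given a rational $x_0\in X_0$ and an integer $L\ge1$, computes a piecewise polynomial $U$ with the following properties. The control $u=Sx+S_0U$ satisfies (3) exactly, and*

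$$\|u-u^*\|\le2^{-L},\qquad0\le J(U)-J(U^*)\le2^{-L},$$

*where $u^*$ is the optimal control. The algorithm also computes the optimal value to within $2^{-L}$. It solves $O(L)$ finite-dimensional convex programs, and its total number of bit operations is polynomial in $L$ and the length of $x_0$.*

**Proof.** Choose a rational $\tau>0$ for which $U\mapsto U-\tau\nabla J(U)$ is a contraction with ratio $\rho<1$. Then $U^*=\Pi(U^*-\tau\nabla J(U^*))$. Choose $\gamma>0$ with

$$\rho_1:=(1+\gamma)(\rho+2\gamma)<1.$$

Let $V$ be given by Theorem 3.2. Let $n=CL^q$ and $D=CL$ bound its number of pieces and its depth, and put $n'=\lceil n(1+\gamma^{-2})\rceil$. For every $d\ge CL$, the function $V$ is a sum of at most $n$ components. The algorithm uses only these bounds, and not $V$ itself.

Start with $U_0=0$ and repeat the following steps.

(a) Compute a piecewise polynomial $h_k$ within $2^{-L}$ of $U_k-\tau\nabla J(U_k)$.

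(b) For each $i\le m$, apply Proposition 4.1 to the $i$th entry of $h_k$, taking the $i$th entry of $U_k$ as $\tilde w$. Leave the other entries of $h_k$ unchanged. Call the result $W_k\in\mathcal K$.

(c) Compute $T_{n'}W_k$ with $d=\max(CL,\deg W_k)$. Round its coefficients, with $L^2$ error at most $2^{-L}$, to obtain $U_{k+1}$.

Put $e_k=\|U_k-U^*\|$. Since $\Pi$ is nonexpansive,

$$\|\Pi h_k-U^*\|\le\rho e_k+2^{-L},\qquad\|\Pi h_k-U_k\|\le2e_k+2^{-L}.$$

By (20), Lemma 4.2, and $\|V-U^*\|\le2^{-L}$,

$$\|W_k-U^*\|\le(\rho+2\gamma)e_k+C2^{-L},\qquad e_{k+1}\le\rho_1e_k+C2^{-L}.$$

Here $C$ does not depend on $\Gamma$. So the iterates are bounded, and $\Gamma$ can be fixed in advance.

After $O(L)$ iterations the feasible function $W_k$ is within $C2^{-L}$ of $U^*$. The maps $U\mapsto u$ and $J$ are Lipschitz on bounded sets. Increasing $L$ by a constant therefore gives the stated accuracy for $U=W_k$.

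It remains to count operations. In step (a), replace the coefficient functions by polynomials of degree $O(L)$. Compute $x$ and $\psi$ by $O(L)$ Picard iterations each. This gives the required accuracy in polynomial time, preserves the breakpoints, and raises the degree by $O(L^2)$. The same computation evaluates $J$.

Step (b) takes polynomial time and adds only a constant to the degree. Thus all degrees remain $O(L^3)$.

In step (c), the component attached to $\Delta$ vanishes unless $W_k$ has a breakpoint inside $\Delta$. Hence the nonzero components can be listed and compared in polynomial time. After rounding, $U_{k+1}$ has $O(n')$ pieces, depth at most $D$, degree $O(L^3)$, and bounded norm. Its encoding length is therefore bounded by one polynomial in $L$ for all $k$. $\square$

## 5. Example

We verify that the theorems apply to a problem with infinitely many junctions. It is of the type found by Robbins [18]:

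$$\int_0^1\left(\tfrac12u^2+y\right)dt\to\min,\qquad y'''=u,\qquad y\ge0,\qquad(y,y',y'')(0)=(b,0,0).$$

Here $b>0$ is small. Assumptions (A1)–(A3) hold with $r=3$, and the multiplier on $(0,1)$ is $\mu=1-y^{(6)}$. Comparison with $u=0$ gives $\|u^*\|^2\le2b$.

First we show that there is a boundary arc. For $t\in(1/4,3/4)$ and $\lambda\le1/8$, put

$$\delta(\lambda)=\lambda^{-1/2}\|u^*\|_{(t-2\lambda,t+2\lambda)}.$$

After rescaling, Lemma 4.1 applies with $\tilde w=0$, $f=\lambda^3$, and $\gamma=1/12$. If $\lambda^3>K\delta(\lambda)$, then $y$ has a zero within $\lambda$ of $t$, and $\delta(\lambda/2)\le\delta(\lambda)/8$. The condition thus passes from $\lambda$ to $\lambda/2$. For small $b$ it holds at $\lambda=1/8$, and hence $y(t)=0$.

Let $t_0>0$ be the left end of the maximal boundary arc containing $(1/4,3/4)$. Suppose that there were only finitely many junctions. Then $y>0$ on a maximal interval $(t_1,t_0)\subset(0,1)$. Since $y\in C^4$, on that interval

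$$y(t)=\mu(\{t_0\})\frac{(t-t_0)^5}{120}+\frac{(t-t_0)^6}{720}.$$

Positivity forces $\mu(\{t_0\})=0$. Then $y(t_1)>0$, so $t_1=0$ and $y'(0)\ne0$, a contradiction.

Thus no finite junction structure describes this solution. By Theorem 4.1, for rational $b$, the solution is still computable to $L$ digits in time polynomial in $L$.

## 6. Concluding Remarks

Under (A1)–(A3), a continuum of state constraints does not destroy the polylogarithmic dependence on the accuracy known for finitely many constraints [9]. The reason is Proposition 3.1: contact times may accumulate, but the forced intervals they generate can be nested in a branching pattern only to bounded depth.

The polynomial in Theorem 4.1, including its degree, depends on the fixed data. We make no claim of a bound polynomial in the dimension, or of practical efficiency. The proofs do not cover control bounds or constraints that violate (A3), such as simultaneous bounds on a position and its velocity. We do not know whether the three theorems extend to those cases.
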